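# Inference on the Expected Relative Entropy of a Modality Below the Variable Selection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected relative entropy of a modality compares a multimodal generalized linear model with a reduced model built from the truly active variables of the other modalities. It therefore depends on an unknown support. We ask how strong those variables must be for inference on it to be possible. Suppose there are $n$ subjects, at most $s$ active variables and at least $\sqrt n$ candidates. Under a sparsity condition, we prove that root-$n$ confidence intervals exist when each active coefficient outside the modality is $\sqrt{\log n}+\sqrt{2\log s}$ standard errors from zero. If this threshold is lowered by any positive constant, no estimator is root-$n$ consistent. The threshold does not grow with the dimension, so inference remains possible where variable selection and sure screening are impossible. We also find the threshold for every slower rate. The thresholds are attained by testing each variable without a multiplicity correction and then fitting a Lasso on the retained variables.

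## 1 Introduction

Multimodal studies record several groups of variables, such as different imaging scans, on the same subjects. A basic task is to measure what one modality adds to the others. Jin, Wu and Li (2026) proposed the expected relative entropy (ERE) for this purpose. It is twice the expected Kullback–Leibler divergence between the full generalized linear model and an oracle working model. The working model keeps exactly those variables outside the modality whose true coefficients are nonzero.

This definition has an unusual feature. A variable enters the working model as soon as its coefficient is nonzero, however small, and it can then act as a proxy for the omitted modality. The ERE is thus discontinuous in the coefficients. Jin, Wu and Li (2026) stress that their inference does not use variable selection consistency. They rely instead on sure screening (Fan and Song, 2010), and their confidence intervals assume marginal coefficients of order at least $n^{-\kappa}$ with $\kappa<1/6$. This raises a question: how much must be learned about the support in order to infer the ERE?

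Existing results do not answer it. Inference on information gain between fixed models is classical (Kent, 1983; Vuong, 1989). In high dimensions, there are methods for single coefficients (Javanmard and Montanari, 2014; van de Geer et al., 2014), for explained variance (Verzelen and Gassiat, 2018; Cai and Guo, 2020), and for the conditional variance of a modality (Li and Li, 2022). These targets are continuous in the coefficients. Some mediation measures do depend on a set of true variables, and they are estimated after variable selection (Yang et al., 2021).

The cost of selection is well understood. In the Gaussian sequence model, recovering $s$ signals among $d$ coordinates takes about $\sqrt{2\log d}+\sqrt{2\log s}$ standard errors (Butucea et al., 2018; see also Genovese et al., 2012). This is a power of $n$ when $\log d$ is a power of $n$.

In this article, we show that the signal strength needed to estimate the ERE with error $1/N$ is
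$$
a^*(N)=\sqrt{2\log(N\wedge d)}+\sqrt{2\log(N\wedge s)}, \tag{1}
$$
where $d$ counts the variables outside the modality and $N\le\sqrt n$. Both the dimension and the sparsity in the selection threshold are capped at $N$. The upper and lower bounds agree up to an arbitrarily small additive constant, and both hold for linear and logistic regression. The upper bound allows unknown sub-Gaussian designs, with no irrepresentable condition and no sparsity of the precision matrix. To our knowledge, these are the first minimax lower bounds for this support-dependent functional and the first confidence intervals for it that remain valid when sure screening is impossible.

Section 2 studies how the ERE responds to selection errors and defines the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Expected Relative Entropy

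### 2.1 Model Setup

Let $x\in\mathbb R^p$ be divided into modalities, and let
$$
p(y\mid x)=\exp\{y\,x^T\beta^*-b(x^T\beta^*)+c(y)\}. \tag{2}
$$
Fix the $m$-th modality. Let $I_{-m}$ index the variables outside it, and put $d=|I_{-m}|$. Let $\mathcal M$ be the support of $\beta^*$ and $S=\mathcal M\cap I_{-m}$. Define $R(\beta)=E\{b(x^T\beta)-y\,x^T\beta\}$. For $A\subset I_{-m}$, let
$$
\beta_A=\mathop{\rm argmin}_{{\rm supp}(\beta)\subset A}R(\beta),\qquad H_m(A)=2\{R(\beta_A)-R(\beta^*)\}.
$$
Then $\beta_0=\beta_S$ is the pseudo-true parameter of the oracle working model, that is, the maximizer of its expected log-likelihood. The ERE is $H_m=H_m(S)$. As in the general definition of Jin, Wu and Li (2026), the dispersion equals one in both models.

To measure the effect of using a wrong set, define
$$
w_j=\begin{cases}\beta_{0j}^2,&j\in S,\\ \{\nabla_jR(\beta_0)\}^2,&j\in I_{-m}\setminus S,\end{cases}
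\qquad W(A)=\sum_{j\in A\triangle S}w_j .
$$
Here and below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or $s$.

**Proposition 1.** *Under Conditions 1 and 2 of Section 3:*

*(a) $H_m\le C$ and $cH_m\le\|\beta_0-\beta^*\|_2^2\le CH_m$;*

*(b) $\sum_{j\in S}w_j\le C$ and $\sum_{j\in I_{-m}\setminus S}w_j\le CH_m$;*

*(c) $|H_m(A)-H_m|\le CW(A)$ for every $A\subset I_{-m}$.*

Inequalities like (c) are familiar from the analysis of greedy selection (Elenberg et al., 2018). What matters here is that the weights are nonrandom and have a bounded sum. If each variable is misclassified with probability at most $\pi$, the expected error in the ERE is at most $C\pi$. The number of variables and the dependence among the errors play no role.

**Example 1 (One proxy).** Let $x_1,z,\epsilon$ be independent standard normal variables. Let the modality be $u=x_1+z$, and let $y=u+\beta_1x_1+\epsilon$. Then $H_m={\rm Var}(u\mid x_S)$, which is $2$ if $\beta_1=0$ and $1$ otherwise. The cases $\beta_1=0$ and $\beta_1=1/n$ are asymptotically indistinguishable, although both marginal coefficients are near one. So a bound on marginal coefficients cannot by itself give uniform consistency. A condition on $\beta^*$ is needed.

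**Example 2 (Many proxies).** Let $u=z+N^{-1/2}\sum_{j\le N}x_j$ and $y=u+\sum_{j\le N}\beta_jx_j+\epsilon$, where $z$, $\epsilon$ and the $x_j$ are independent standard normal variables. Then $H_m=2-|S|/N$. Estimating $H_m$ with error $O(1/N)$ amounts to counting the active proxies with bounded error. This design is least favorable in Theorem 3.

### 2.2 Estimation of the Expected Relative Entropy

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(y,x)$. Write
$$
l_i(\beta)=b(X_i^T\beta)-Y_iX_i^T\beta,\qquad R_n(\beta)=\frac1n\sum_{i=1}^nl_i(\beta),\qquad \lambda_n=C_0\sqrt{\frac{\log(np)}{n}},
$$
where $C_0$ is a tuning constant. The estimator has two steps.

The first step tests each variable outside the modality. Let $\tilde\beta$ be the Lasso estimator from the first $n_0=\lceil n/\log n\rceil$ subjects, with penalty $\lambda_{n_0}$. Let $\mathbb P_1$ denote the average over the other $n_1=n-n_0$ subjects, and put $\omega_i=b''(X_i^T\tilde\beta)$. For $j\in I_{-m}$, choose weights $q=(q_i)_{i>n_0}$ that solve the convex problem
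$$
\hat\sigma_j^2=\min_q\ \mathbb P_1\,\omega q^2\quad\text{subject to}\quad\|\mathbb P_1\,\omega qX-e_j\|_\infty\le\lambda_n,\quad \mathbb P_1|q|^3\le C_0, \tag{3}
$$
where $e_j$ is the $j$-th unit vector. Define
$$
T_j=\frac{\sqrt{n_1}}{\hat\sigma_j}\Big[\tilde\beta_j+\mathbb P_1\,q\{Y-b'(X^T\tilde\beta)\}\Big],\qquad \hat S=\{j\in I_{-m}:|T_j|>t\}.
$$
Set $T_j=0$ if (3) is infeasible or $\hat\sigma_j=0$. This construction adapts the debiasing methods of Javanmard and Montanari (2014), Athey et al. (2018) and Cai et al. (2023). For a target error $1/N$, we take
$$
t=\sqrt{2\log(N\wedge d)}. \tag{4}
$$

The set $\hat S$ may contain far more than $n$ variables. The second step therefore fits both models by the Lasso, using all subjects:
$$
\hat\beta=\mathop{\rm argmin}_\beta\{R_n(\beta)+\lambda_n\|\beta\|_1\},\qquad
\hat\beta_0=\mathop{\rm argmin}_{{\rm supp}(\beta)\subset\hat S}\{R_n(\beta)+\lambda_n\|\beta\|_1\}.
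$$
Let $\hat h_i=2\{l_i(\hat\beta_0)-l_i(\hat\beta)\}$. The estimator $\hat H_m$ is the sample mean of the $\hat h_i$, and $\hat V$ is their sample variance.

Thus $\hat H_m$ is the deviance statistic of Jin, Wu and Li (2026), evaluated at different fits. The first step removes inactive proxies, which a fit of the reduced model would otherwise use. The second step controls the many false positives that remain.

## 3 Theoretical Results

We give an error bound, a confidence interval and a matching lower bound. Write $\ell=\log(np)$, $\Sigma=E(xx^T)$, $J(\beta)=E\{b''(x^T\beta)xx^T\}$ and $\sigma_j^2=\{J(\beta^*)^{-1}\}_{jj}$. Thus $\sigma_j/\sqrt n$ is the usual standard error of the $j$-th coefficient. The function $b$ and a constant $K\ge4$ are fixed, while $p$, $d$, $s$, $a$ and $N$ may depend on $n$.

**Condition 1.** The function $b$ is defined on $\mathbb R$, $0<b''\le K$, and $b''$ is $K$-Lipschitz.

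**Condition 2.** For every unit vector $v$, $E\exp\{(v^Tx)^2/K^2\}\le2$. Moreover, $\lambda_{\min}(\Sigma)\ge1/K$ and $\|\beta^*\|_2\le K$.

**Condition 3.** $|\mathcal M|\le s$, and $|\beta_j^*|\ge a\sigma_j/\sqrt n$ for all $j\in S$.

**Condition 4.** $s\to\infty$, $s\le d$ and $s\ell(\log n)^{3/2}=o(\sqrt n)$.

Condition 1 holds for linear and logistic regression, and Condition 2 is a standard design assumption. Condition 3 puts no lower bound on coefficients inside the modality. Since $s$ is only an upper bound, the true support may have fixed size. Proposition 3 below addresses the need for Condition 4.

Let $\mathcal P(s,a)$ be the class of laws satisfying (2) and Conditions 2 and 3. We take $C_0\ge4$ sufficiently large in terms of $b$ and $K$. Stochastic orders in Theorems 1 and 2 are uniform over $\mathcal P(s,a)$. Let $h_i=2\{l_i(\beta_0)-l_i(\beta^*)\}$, so that $Eh_i=H_m$. The average $\bar h$ of the $h_i$ is the deviance statistic of an oracle who knows both coefficient vectors.

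**Theorem 1.** *Assume Conditions 1 and 4. Let $N\to\infty$ with $N\le\sqrt n$, and use the cutoff (4). If $a\ge a^*(N)$, then*
$$
\hat H_m=\bar h+o_P(1/N)\qquad\text{and}\qquad \hat H_m-H_m=O_P(n^{-1/2})+o_P(1/N).
$$

The case $N=\sqrt n$ yields confidence intervals. If $d\ge\sqrt n$, the rule (4) retains a variable when $T_j^2>\log n$. This is the Wald form of the ordinary Bayesian information criterion. The extra $\log p$ penalty used for selection consistency (Chen and Chen, 2008) is absent, and the rule uses neither $s$ nor $a$.

**Theorem 2.** *Assume the conditions of Theorem 1 with $N=\sqrt n$.*

*(a) Along any sequence in $\mathcal P(s,a)$ with $nH_m/(s\ell)^2\to\infty$, the statistic $\sqrt n(\hat H_m-H_m)/\hat V^{1/2}$ converges in distribution to the standard normal law.*

*(b) Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile, and let ${\rm CI}$ be the interval with endpoints*
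$$
\hat H_m\pm n^{-1/2}\{z_{\alpha/2}\hat V^{1/2}+1/\log n\}.
$$
*Its length is $O_P(n^{-1/2})$, and $\liminf_n\inf_{P\in\mathcal P(s,a)}P(H_m\in{\rm CI})\ge1-\alpha$.*

Part (b) covers zero, local and fixed values of $H_m$. The next theorem shows that no method can work with appreciably weaker signals.

**Theorem 3.** *Assume Condition 1, $s\to\infty$ and $s\le d$. Let $N\to\infty$ with $N\le\sqrt n$. If $a\le a^*(N)-\delta$ for a fixed $\delta>0$, then for every fixed $L>0$,*
$$
\sup_{\tilde H}\ \inf_{P\in\mathcal P(s,a)}P\big(|\tilde H-H_m|\le L/N\big)\to0,
$$
*where the supremum is over all estimators.*

Taking midpoints shows that uniformly valid intervals of length $O_P(1/N)$ are also impossible. The proof uses a single Gaussian design, so knowing the law of $x$ would not lower the threshold. Together, Theorems 1 and 3 describe how accuracy improves with signal strength.

**Corollary 1.** *Assume Conditions 1 and 4.*

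*(a) A uniformly consistent estimator of $H_m$ over $\mathcal P(s,a)$ exists if and only if $a\to\infty$.*

*(b) Let $d\ge\sqrt n$, $s=\lfloor n^\vartheta\rfloor$ and $a=\sqrt{2r\log n}$, with $0<\vartheta<1/2$ and $r>0$. Put*
$$
\rho=\begin{cases}r/4,&r\le4\vartheta,\\(\sqrt r-\sqrt\vartheta)^2,&r>4\vartheta.\end{cases}
$$
*The rate $n^{-\min(\rho,1/2)}$ is attainable. If $\rho<1/2$, no rate $n^{-\rho'}$ with $\rho'>\rho$ is attainable.*

Since $a^*(\sqrt n)\le2\sqrt{\log n}$, Theorem 2 can apply when no short list of variables is likely to contain even one member of $S$. Related limits on dimension reduction appear in Verzelen (2012).

**Proposition 2.** *Assume Conditions 1 and 4, and let $a^2+\log n=o(\log d)$. For any data-dependent sets $\hat A$ with $|\hat A|\le n$, there are laws in $\mathcal P(s,a)$ with $|S|=s-1$ under which $P(\hat A\cap S\ne\emptyset)\to0$.*

Finally, a threshold free of $d$ does require a sparsity condition. The proof of the next result adapts the mixture construction of Cai and Guo (2017).

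**Proposition 3.** *Consider Gaussian linear regression with $s\to\infty$, $d\ge s^3$ and $s\log d\le n$. There is $c>0$ such that, if $a\le c\min(s\log d/\sqrt n,\sqrt{\log d})$, then*
$$
\liminf_n\ \inf_{\tilde H}\ \sup_{P\in\mathcal P(s,a)}P(|\tilde H-H_m|\ge1/2)\ge1/2.
$$

Suppose that $\log n=o(\log d)$ and $\ell\asymp\log d$. Once $s\ell\gg\sqrt{n\log n}$, Proposition 3 shows that signals of size $a^*(\sqrt n)$ no longer allow consistency. In this regime, Condition 4 is necessary up to a factor of $(\log n)^2$.

## 4 Discussion

Inference on the ERE requires information about the support, but only through the error probability of each single test. Proposition 1 explains why: at most $O(N)$ variables can have weight $1/N$ or more. For root-$n$ inference, the effective number of candidate variables is therefore at most $\sqrt n$.

The results are asymptotic, and we have not studied the choice of $C_0$ in finite samples. We have assumed a known dispersion, and Condition 1 excludes Poisson and exponential regression. Theorem 3 holds without the sparsity bound in Condition 4, but the exact threshold beyond that bound remains open.

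# Supplementary Materials

Throughout, $n$ is sufficiently large, $Z$ is standard normal and $\Phi$ is its distribution function. Let
$$
D(\theta,h)=b(\theta+h)-b(\theta)-b'(\theta)h,\qquad \mathcal E_n(\beta,\Delta)=\frac1n\sum_iD(X_i^T\beta,X_i^T\Delta).
$$
Put $\mathcal E=E\mathcal E_n$, $\varphi(r)=\min(r^2,r)$ and $g=\nabla R(\beta_0)$. The vector $g$ vanishes on $S$. The residual $\varepsilon=y-b'(x^T\beta^*)$ is conditionally centered and sub-Gaussian, since
$$
E(e^{h\varepsilon}\mid x)=\exp D(x^T\beta^*,h)\le e^{Kh^2/2}.
$$
Lemmas 1–3 are stated and proved in Section S2.

## S1 Proofs

### S1.1 Proof of Proposition 1

We have $\nabla R(\beta^*)=0$. By Lemma 1(a), $R$ is coercive and strictly convex, so $\beta_A$ exists and is unique. The same lemma gives
$$
c\varphi(\|\beta_A-\beta^*\|_2)\le R(\beta_A)-R(\beta^*)\le R(0)-R(\beta^*)\le C.
$$
Hence $\|\beta_A\|_2\le C$ for every $A$. On bounded intervals $\varphi(r)\asymp r^2$, so Lemma 1(a) yields (a).

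Since $J(\beta)\preceq K\Sigma$ for all $\beta$, we have $\|g\|_2\le C\|\beta_0-\beta^*\|_2$. Together with $\|\beta_0\|_2\le C$, this proves (b).

For (c), let $\bar\beta$ agree with $\beta_0$ on $A$ and vanish elsewhere. Then $\bar\beta-\beta_0$ is supported on $S\setminus A$, so
$$
R(\beta_A)-R(\beta_0)\le R(\bar\beta)-R(\beta_0)=\mathcal E(\beta_0,\bar\beta-\beta_0)\le CW(A).
$$
The vector $\Delta=\beta_A-\beta_0$ is bounded and supported on $A\cup S$. Therefore
$$
R(\beta_A)-R(\beta_0)=g^T\Delta+\mathcal E(\beta_0,\Delta)\ge-W(A)^{1/2}\|\Delta\|_2+c\|\Delta\|_2^2\ge-CW(A).\qquad\square
$$

### S1.2 Proof of Theorem 1

Let $t'=\sqrt{2\log(N\wedge s)}$. Both $t$ and $t'$ tend to infinity, both are at most $\sqrt{\log n}$, and $a\ge t+t'$. By Proposition 1,
$$
\sum_{j\in I_{-m}\setminus S}\min(1,Nw_j)\le C(N\wedge d),\qquad\sum_{j\in S}\min(1,Nw_j)\le C(N\wedge s).
$$
Lemma 3 now gives
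$$
E\min\{1,NW(\hat S)\}\le\sum_{j\in I_{-m}}\min(1,Nw_j)\,P(j\in\hat S\triangle S)\le\frac Ct+\frac C{t'}\to0. \tag{S1}
$$
Thus $U=W(\hat S)+s\lambda_n^2=o_P(1/N)$. Lemma 2 holds simultaneously over sets, so it applies to the random set $\hat S$. With probability tending to one,
$$
|\hat H_m-\bar h|+\lambda_n\|\hat\beta_0-\beta_0\|_1+\lambda_n\|\hat\beta-\beta^*\|_1\le CU. \tag{S2}
$$
This proves the first assertion.

With $\Delta_0=\beta_0-\beta^*$, we have
$$
h_i=-2\varepsilon_iX_i^T\Delta_0+2D(X_i^T\beta^*,X_i^T\Delta_0).
$$
The two terms are uncorrelated. Proposition 1(a) and sub-Gaussianity give
$$
V:={\rm Var}(h_i)\ge4\Delta_0^TJ(\beta^*)\Delta_0\ge cH_m,\qquad Eh_i^4\le CH_m^2. \tag{S3}
$$
Hence $\bar h-H_m=O_P(\sqrt{H_m/n})$, and the second assertion follows. $\square$

### S1.3 Proof of Theorem 2

Since $s\le N$, Lemma 3 gives $P(S\not\subset\hat S)\le C/t'\to0$. If $H_m=0$, the weights outside $S$ vanish. Otherwise the weights $w_j/H_m$, $j\in I_{-m}\setminus S$, have a bounded sum, and the argument of (S1) applies to them. In both cases,
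$$
U\le n^{-1/2}H_m\,o_P(1)+Cs\ell/n \tag{S4}
$$
with probability tending to one.

Since $\max_{i,j}|X_{ij}|=O_P(\sqrt\ell)$, (S2) implies
$$
M_n:=\max_i\{|X_i^T(\hat\beta_0-\beta_0)|+|X_i^T(\hat\beta-\beta^*)|\}=O_P(\sqrt n\,U)=o_P(1).
$$
Taylor's theorem gives $|\hat h_i-h_i|\le CM_n(|\varepsilon_i|+|X_i^T\Delta_0|+M_n)$. The sample standard deviations of $(\hat h_i)$ and $(h_i)$ therefore differ by $O_P(\sqrt n\,U)$. In particular $\hat V=O_P(1)$, which proves the claim about length.

Under the assumption of (a), (S4) gives $\sqrt n\,U=o_P(H_m^{1/2})$. By (S3), $Eh_i^4/V^2\le C$. Lyapunov's theorem then shows that $\sqrt n(\bar h-H_m)/V^{1/2}$ is asymptotically standard normal. Chebyshev's inequality shows that the sample variance of $(h_i)$ is $V\{1+o_P(1)\}$. Hence $\hat V/V\to1$ in probability, and (S2) proves (a).

For (b), take any sequence of laws in the class. By passing to a subsequence, we may assume that $nH_m/(s\ell)^2$ either diverges or is bounded. In the first case, (a) gives the coverage. In the second case, (S2)–(S4) and Condition 4 give
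$$
|\hat H_m-H_m|=O_P(s\ell/n)=o_P\{1/(\sqrt n\log n)\},
$$
so the coverage tends to one. $\square$

### S1.4 Proof of Theorem 3

We use a Bernoulli prior, as is usual in lower bounds for selection (Butucea et al., 2018). Here we must show that the *number* of active proxies stays uncertain, under a likelihood that does not factor over coordinates.

Replace $N$ by $\lfloor N\wedge d\rfloor$. This strengthens the conclusion and changes $a^*(N)$ by $o(1)$. Define
$$
k=\min\Big\{\frac s3,\frac N{(\log N)^3}\Big\},\quad\pi=\frac kN,\quad t_1=\sqrt{2\log N},\quad t_2=\sqrt{2\log k},\quad\mu=t_1+t_2-\frac\delta2.
$$
Then $k\to\infty$ and $t_1+t_2=a^*(N)+o(1)$. Hence $\mu\ge a+\delta/3$ and $\mu^2\le8\log N$.

Choose $N$ variables $x_1,\dots,x_N$ outside the modality. Let one variable of the modality be $u=z+N^{-1/2}\sum_{j\le N}x_j$. Take $z$ and all covariates other than $u$ to be independent standard normal variables. Put $\nu_0=Eb''(\sqrt2Z)$ and $\tau=\mu/\sqrt{n\nu_0}$. For $\xi\in\{0,1\}^N$, let $P_\xi$ be model (2) with linear predictor
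$$
\eta^\xi=u+\tau\sum_{j\le N}\xi_jx_j.
$$
Give the $\xi_j$ independent Bernoulli$(\pi)$ priors, and write $|\xi|=\sum_j\xi_j$. The prior probability of $1\le|\xi|\le2k$ tends to one.

If $|\xi|=r$, then $\eta^\xi$ has variance $\kappa_r=2+2\tau r/\sqrt N+\tau^2r$. Let $\nu_r=Eb''(\kappa_r^{1/2}Z)$. Since $N\le\sqrt n$, we have, uniformly in $r$,
$$
(\log N)\,\tau\sqrt N\to0,\qquad\kappa_r\in[2,3],\qquad|\kappa_{r+1}-\kappa_r|+|\nu_{r+1}-\nu_r|\le\frac{C\tau}{\sqrt N}=o(1/N). \tag{S5}
$$

*Step 1: $P_\xi\in\mathcal P(s,a)$ when $|\xi|\le2k$.* The eigenvalues of $\Sigma$ belong to $\{1,(3\pm\sqrt5)/2\}$, and $\|\beta^*\|_2^2\le2$. So Condition 2 holds for every $\xi$. Put $\tilde\nu_r=E\{Z^2b''(\kappa_r^{1/2}Z)\}\ge c$. Decomposing $x$ into its regression on $\eta^\xi$ and an independent residual gives
$$
J(\beta^*)^{-1}=\nu_r^{-1}\Sigma^{-1}+(\tilde\nu_r^{-1}-\nu_r^{-1})\,\beta^*\beta^{*T}/\kappa_r.
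$$
For $j\le N$, $(\Sigma^{-1})_{jj}=1+1/N$. By (S5),
$$
\sqrt n\,\tau/\sigma_j=\mu\{1+O(N^{-1}+\tau\sqrt N)\}=\mu+o(1)\ge a.
$$
Also $|\mathcal M|\le2k+1\le s$.

*Step 2: the ERE separates the values of $|\xi|$.* By symmetry, the ERE under $P_\xi$ is a function $H^{(r)}$ of $r=|\xi|$. We claim that
$$
H^{(r)}-H^{(r+1)}\ge c/N\qquad(1\le r<N). \tag{S6}
$$
First, $R(\beta^*)=G(\kappa_r^{1/2})$, where $G(\sigma)=E\{b(\sigma Z)-\sigma Zb'(\sigma Z)\}$ and $|G'(\sigma)|\le K\sigma$. By (S5), this term changes by $o(1/N)$ when $r$ increases by one.

Next, Stein's identity gives $E(yx_j)=\nu_r(N^{-1/2}+\tau)$ for $j\in S$. Since $x_S$ is standard normal,
$$
-R(\beta_0)=\max_{\theta\ge0}\{\theta\gamma_r-Eb(\theta Z)\},\qquad\gamma_r=\sqrt r\,\nu_r(N^{-1/2}+\tau).
$$
The maximizer $\theta_r$ satisfies $\gamma_r=\theta_rEb''(\theta_rZ)\le K\theta_r$. By (S5),
$$
\gamma_{r+1}/\gamma_r=(1+1/r)^{1/2}\{1+o(1/N)\}\ge1+1/(3r).
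$$
So the maximum increases by at least $\theta_r(\gamma_{r+1}-\gamma_r)\ge\gamma_r^2/(3Kr)\ge\nu_r^2/(3KN)$. This proves (S6).

*Step 3: the posterior odds.* Let $\tilde\varepsilon_i=Y_i-b'(u_i)$, and define the statistics
$$
Z_j=(n\nu_0)^{-1/2}\sum_iX_{ij}\tilde\varepsilon_i,\qquad\psi_j=\pi\exp(\mu Z_j-\mu^2/2).
$$
If $\xi_j=0$, the log-likelihood ratio of $\xi+e_j$ to $\xi$ is $\mu Z_j-Q_j(\xi)$, where
$$
Q_j(\xi)=\sum_i\{b(\eta_i^\xi+\tau X_{ij})-b(\eta_i^\xi)-\tau X_{ij}b'(u_i)\}=I+II+III.
$$
Here, by Taylor's theorem,
$$
I=\tau\sum_iX_{ij}\{b'(\eta_i^\xi)-b'(u_i)\},\qquad II=\frac{\tau^2}2\sum_iX_{ij}^2b''(u_i),
$$
$$
|III|\le K\tau^3\sum_iX_{ij}^2\Big(|X_{ij}|+\Big|\sum_l\xi_lX_{il}\Big|\Big).
$$
These terms depend only on the covariates. We bound them uniformly over pairs $(j,\xi)$ with $\xi_j=0$ and $|\xi|\le4k$. There are at most $\exp(Ck\log N)$ such pairs.

By Stein's identity and (S5), $EI=n\tau N^{-1/2}(\nu_{|\xi|}-\nu_0)=O(\mu^2k/N)=o(1)$. The summands of $I$ have sub-exponential norm at most $C\tau^2\sqrt k$. Bernstein's inequality and a union bound give
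$$
\max|I-EI|=O_P\big(\mu^2k\sqrt{\log N/n}\big)=o_P(1),
$$
because $k\le\sqrt n/(\log N)^3$.

Since $u-N^{-1/2}x_j$ is independent of $x_j$ and $b''$ is Lipschitz, $E\{x_j^2b''(u)\}=\nu_0+O(N^{-1/2})$. Hence
$$
\max_j|II-\mu^2/2|=O_P\big(\mu^2N^{-1/2}+\mu^2\sqrt{\log N/n}\big)=o_P(1).
$$

The matrix $(X_{ij})_{i\le n,j\le N}$ has largest absolute entry $O_P(\sqrt{\log n})$ and operator norm $O_P(\sqrt n)$. The Cauchy–Schwarz inequality gives $\max|III|=O_P(\tau^3n\sqrt k\log n)=o_P(1)$.

Let $\Pi$ denote the posterior. Since $\pi\to0$, there is a deterministic $\epsilon_n\to0$ such that, with probability tending to one,
$$
e^{-\epsilon_n}\psi_j\le\frac{\Pi(\xi+e_j)}{\Pi(\xi)}\le e^{\epsilon_n}\psi_j\qquad\text{whenever }\xi_j=0\text{ and }|\xi|\le4k. \tag{S7}
$$

*Step 4: the total of the moderate odds diverges.* We show that
$$
\sum_{j\le N}\psi_j\,1(\psi_j\le2)\to\infty \tag{S8}
$$
in $P_\xi$-probability, uniformly over $|\xi|\le2k$.

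Let $I_0=\{j\le N:\xi_j=0\}$, and let $\bar X_i$ be the mean of $X_{ij}$ over $j\in I_0$. Let the $\bar X_i'$ be independent copies of the $\bar X_i$, independent of the data. The pair $(u_i,Y_i)$ depends on $(X_{ij})_{j\in I_0}$ only through $\bar X_i$. So the variables $X_{ij}'=X_{ij}-\bar X_i+\bar X_i'$, $j\in I_0$, are independent standard normal and independent of $\tilde\varepsilon$. It follows that
$$
Z_j=\frac{\|\tilde\varepsilon\|_2}{\sqrt{n\nu_0}}\,\zeta_j+\frac1{\sqrt{n\nu_0}}\sum_i(\bar X_i-\bar X_i')\tilde\varepsilon_i\qquad(j\in I_0),
$$
where the $\zeta_j$ are independent standard normal variables.

We have $E\tilde\varepsilon_i^2=\nu_{|\xi|}+O(\tau^2k)$ and $E\tilde\varepsilon_i^4\le C$. Thus the coefficient of $\zeta_j$ is $1+O_P(\tau\sqrt N)$. The last term does not depend on $j$. Its mean is $O(\mu k/N)$ by Stein's identity, and its variance is $O(1/N)$. By (S5), $\mu\max_{j\in I_0}|Z_j-\zeta_j|=o_P(1)$.

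Put $\psi_j'=\pi\exp(\mu\zeta_j-\mu^2/2)$. With probability tending to one, $1/2\le\psi_j/\psi_j'\le2$ for all $j\in I_0$. The sum in (S8) is then at least half of $\sum_{j\in I_0}\psi_j'1(\psi_j'\le1)$. The latter sum has independent terms in $[0,1]$, so its variance is at most its mean. Its mean is
$$
|I_0|\,\pi\,\Phi\{-F(\mu)\},\qquad F(v)=\frac v2-\frac{t_1^2-t_2^2}{2v}.
$$
Now $F(t_1+t_2)=t_2$ and $F'\ge1/2$. The mean is therefore at least $(k/2)\Phi(-t_2+\delta/4)$. This diverges because $k=e^{t_2^2/2}$, and Chebyshev's inequality gives (S8).

*Step 5: the posterior count does not concentrate.* Fix $\Gamma\ge1$. With probability tending to one, (S7) holds and we can choose, as a function of the data, a set
$$
B\subset\{j:\psi_j\le2\}\qquad\text{with}\qquad\Gamma\le\sum_{j\in B}\psi_j\le\Gamma+2.
$$
Let $f$ be the mass function of a sum of independent Bernoulli variables with odds $\psi_j$, $j\in B$. Its mean is at most $\Gamma+2$ and its variance is at least $\Gamma/9$. The Berry–Esseen theorem gives $\max_rf(r)\le C\Gamma^{-1/2}$.

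Condition on the data and on a value of $\xi_{B^c}$ with $|\xi_{B^c}|\le2k$. Applying (S7) one coordinate at a time gives, for $r\le2k$,
$$
\Pi(|\xi_B|=r\mid\xi_{B^c})\le\frac{f(r)e^{r\epsilon_n}}{\sum_{r'\le2k}f(r')e^{-r'\epsilon_n}}.
$$
The denominator is at least $1-(\Gamma+2)\{\epsilon_n+1/(2k)\}$. The numerator is at most
$$
f(r)+\sum_{r'}f(r')(e^{r'\epsilon_n}-1)\le f(r)+\exp\{(\Gamma+2)(e^{\epsilon_n}-1)\}-1.
$$
So each of these conditional probabilities is at most $C\Gamma^{-1/2}+o(1)$.

By (S6), for any estimator $\tilde H$, the event $\{|\tilde H-H^{(|\xi|)}|\le L/N,\ 1\le|\xi|\le2k\}$ restricts $|\xi_B|$ to at most $C(L+1)$ values, all at most $2k$. Its probability under the joint law of $\xi$ and the data is thus at most $C(L+1)\Gamma^{-1/2}+o(1)$, uniformly in $\tilde H$. By Step 1, the same bound holds for the infimum over $\mathcal P(s,a)$. Let $n\to\infty$ and then $\Gamma\to\infty$. $\square$

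### S1.5 Proof of Corollary 1

If $a\to\infty$, apply Theorem 1 with $N=\min(e^{a^2/8},\sqrt n)$. Conversely, suppose an estimator is uniformly consistent. Then there is a sequence $N\to\infty$, $N\le\sqrt n$, such that its error is at most $1/N$ with probability tending uniformly to one. Since $a^*(N)\to\infty$, Theorem 3 rules out any subsequence on which $a$ is bounded. This proves (a).

For $N=n^v$ with $0<v\le1/2$, we have $a^*(N)=(\sqrt v+\sqrt{v\wedge\vartheta})\sqrt{2\log n}-o(1)$, where the $o(1)$ term is nonnegative. The equation $\sqrt v+\sqrt{v\wedge\vartheta}=\sqrt r$ has the unique solution $v=\rho$. Theorems 1 and 3 give (b). $\square$

### S1.6 Proof of Proposition 2

We may assume $a\ge1$. Let $x$ be standard normal. Take $s-1$ disjoint blocks of $I_{-m}$, each of size $\lfloor d/(s-1)\rfloor$. Independently in each block, choose one index uniformly and give it the coefficient $\tau=Ca/\sqrt n$. Set all other coefficients to zero. Since $s\tau^2\to0$, Lemma 1(a) shows that these laws lie in $\mathcal P(s,a)$ for a suitable $C$.

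Let $P$ be the joint law of the indices and the data. Fix a block, with chosen index $j$. Let $Q$ be the joint law when the coefficient of $x_j$ is replaced by zero. Under $Q$, $j$ is independent of the data, so $Q(j\in\hat A)\le2ns/d$. If $\eta$ is the linear predictor under $Q$, then
$$
E_Q\Big(\frac{dP}{dQ}\Big)^2=\big[E\exp\{b(\eta+2\tau x_j)-2b(\eta+\tau x_j)+b(\eta)\}\big]^n\le(1-2K\tau^2)^{-n/2}\le e^{Ca^2}.
$$
The Cauchy–Schwarz inequality and a union bound over blocks give
$$
P(\hat A\cap S\ne\emptyset)\le s\,(2ns\,e^{Ca^2}/d)^{1/2}\to0.
$$
The same bound must hold for at least one choice of the indices. $\square$

### S1.7 Proof of Proposition 3

Write the variables outside the modality as $(x_1,v)$, where $v$ is standard normal in $\mathbb R^{d-1}$. Put $k=s-2$, $h^2=\log(d-1)/(20n)$ and $\rho=kh^2\le1/20$. Let $\theta\in\mathbb R^{d-1}$ equal $h$ on a uniformly chosen set of size $k$ and vanish elsewhere. Let $z,z',\epsilon$ be further independent standard normal variables. The modality consists of $u=x_1+z$ and independent standard normal noise variables. Let $y=u+e$, and consider two hypotheses:
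$$
\begin{aligned}
&(0)\quad x_1=z', &&e=\theta^Tv+\epsilon;\\
&(1)\quad x_1=\theta^Tv+\sqrt{1-\rho}\,z', &&e=(\theta^Tv-\rho x_1)/\sqrt{1-\rho}+\epsilon.
\end{aligned}
$$
In both cases the eigenvalues of $\Sigma$ lie in $[1/4,4]$, so $\sigma_j\le2$. Each nonzero coefficient outside the modality has absolute value at least $\min(h,\rho)$. Hence all these laws lie in $\mathcal P(s,a)$ when $c$ is small. Moreover, $H_m={\rm Var}(u\mid x_S)$ equals $2$ under (0) and $1$ under (1).

Under either hypothesis, the data are the same invertible function of $(x_1,e/\sqrt{1+\rho},v)$ and independent standard normal variables. Given $\theta$, this vector is centered Gaussian with covariance $I+\Omega_\theta$, where
$$
\Omega_\theta=\begin{pmatrix}0&f\theta^T\\\theta f^T&0\end{pmatrix}.
$$
The vector $f\in\mathbb R^2$ depends only on the hypothesis, and $\|f\|_2^2\le2$.

Let $L_\theta$ be the likelihood ratio of the sample to the standard normal law. Gaussian integration under that law gives
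$$
E(L_\theta L_{\theta'})=\det(I-\Omega_\theta\Omega_{\theta'})^{-n/2}=(1-\|f\|_2^2\,\theta^T\theta')^{-n}\le(d-1)^{r/5},
$$
where $r$ is the size of the intersection of the two supports. For independent $\theta$ and $\theta'$, $r$ is hypergeometric. Its moment generating function is at most that of the Binomial$\{k,k/(d-1)\}$ law (Hoeffding, 1963, Theorem 4). The average of the last display is therefore at most $\exp\{k^2(d-1)^{-4/5}\}\to1$.

Both mixtures thus approach the same law in total variation. Their EREs differ by one, so the two-point testing bound proves the claim. $\square$

## S2 Supporting Lemmas and their proofs

Lemma 1 is a form of restricted strong convexity. Its proof follows the truncation method of Negahban et al. (2012).

**Lemma 1.** *Assume Conditions 1 and 2, and fix $\beta$ with $\|\beta\|_2\le L$. The following hold with constants depending only on $b$, $K$ and $L$.*

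*(a) The eigenvalues of $J(\beta)$ lie in $[c,C]$, and $c\varphi(\|\Delta\|_2)\le\mathcal E(\beta,\Delta)\le C\|\Delta\|_2^2$ for all $\Delta$.*

*(b) With probability at least $1-e^{-cn}$, for all $\Delta$,*
$$
\mathcal E_n(\beta,\Delta)\ge c\varphi(\|\Delta\|_2)-\sqrt{\ell/n}\,\|\Delta\|_1.
$$

*Proof.* The upper bounds follow from $b''\le K$. For a unit vector $v$, let
$$
f_v(x)=1(|x^T\beta|\le M)\min\{(x^Tv)^2,M^2\}.
$$
By Condition 2 and the Cauchy–Schwarz inequality, there is a constant $M$ such that $Ef_v\ge1/(2K)$ for every $v$. Put $b_M=\min_{|\theta|\le2M}b''(\theta)>0$. Then $v^TJ(\beta)v\ge b_MEf_v$.

The function $D(\theta,\cdot)$ is convex, nonnegative and zero at the origin. It follows that
$$
D(x^T\beta,r\,x^Tv)\ge\tfrac12b_M\,\varphi(r)f_v(x)\qquad(r\ge0). \tag{S9}
$$
For $r\le1$, truncate $x^Tv$ at $\pm M$ and use Taylor's theorem. For $r>1$, use $D(\theta,rh)\ge rD(\theta,h)$. Taking expectations in (S9) proves (a).

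Next, $f_v$ is a $2M$-Lipschitz function of $1(|x^T\beta|\le M)x^Tv$ that vanishes at zero. Symmetrization and contraction give
$$
E\sup_{\|v\|_2=1,\ \|v\|_1\le r_1}\Big|\frac1n\sum_if_v(X_i)-Ef_v\Big|\le Cr_1\sqrt{\ell/n}.
$$
Choose $r_1=c_1\sqrt{n/\ell}$ so that the right side is at most $1/(8K)$. By the bounded differences inequality, with probability at least $1-e^{-cn}$, we have $n^{-1}\sum_if_v(X_i)\ge1/(4K)$ for all these $v$. Then (S9) proves (b) when $\|\Delta\|_1\le r_1\|\Delta\|_2$. For all other $\Delta$, the right side of (b) is negative provided $c\le c_1$. $\square$

**Lemma 2.** *Assume Conditions 1 and 2, $|\mathcal M|\le s$ and $s\ell=o(n)$. Let $\hat\beta_A$ be any minimizer of $R_n(\beta)+\lambda_n\|\beta\|_1$ over vectors supported on $A$. With probability at least $1-C/n$, simultaneously for all $A\subset I_{-m}$ with $W(A)\le c$,*
$$
\|\hat\beta_A-\beta_0\|_2^2+\lambda_n\|\hat\beta_A-\beta_0\|_1+|R_n(\hat\beta_A)-R_n(\beta_0)|\le C\{W(A)+s\lambda_n^2\}.
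$$
*The same bound holds with $(\hat\beta,\beta^*,0)$ in place of $(\hat\beta_A,\beta_0,W(A))$.*

*Proof.* Each coordinate of $\nabla R_n(\beta_0)-g$ is an average of centered variables with bounded sub-exponential norm. For large $C_0$, Bernstein's inequality gives $\|\nabla R_n(\beta_0)-g\|_\infty\le\lambda_n/4$ with probability at least $1-C/n$. Since $s=o(n)$, a covering argument gives $\lambda_{\max}(n^{-1}\sum_iX_{i,\mathcal M}X_{i,\mathcal M}^T)\le C$ with probability at least $1-2e^{-cn}$. We work on these events and on that of Lemma 1(b) at $\beta_0$. None of them depends on $A$.

Put $U=W(A)+s\lambda_n^2$ and $\Delta=\hat\beta_A-\beta_0$. Let $\bar\beta$ be as in Section S1.1. Then $\bar\beta$ is feasible, $\|\bar\beta\|_1\le\|\beta_0\|_1$ and $g^T(\bar\beta-\beta_0)=0$. Optimality gives
$$
\begin{aligned}
R_n(\hat\beta_A)-R_n(\beta_0)+\lambda_n(\|\hat\beta_A\|_1-\|\beta_0\|_1)&\le R_n(\bar\beta)-R_n(\beta_0)\\
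&\le\lambda_n\sqrt{sW(A)}+CW(A)\le CU.
\end{aligned} \tag{S10}
$$
Since $\Delta$ is supported on $A\cup S$,
$$
R_n(\hat\beta_A)-R_n(\beta_0)\ge\mathcal E_n(\beta_0,\Delta)-W(A)^{1/2}\|\Delta\|_2-\lambda_n\|\Delta\|_1/4. \tag{S11}
$$
Also $\|\hat\beta_A\|_1-\|\beta_0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2$ and $\sqrt{\ell/n}\le\lambda_n/4$. Combining these bounds with Lemma 1(b) yields
$$
c\varphi(\|\Delta\|_2)+\lambda_n\|\Delta\|_1/2\le3\sqrt U\,\|\Delta\|_2+CU.
$$
When $U$ is below a small constant, this excludes $\|\Delta\|_2>1$. It then gives $\|\Delta\|_2^2+\lambda_n\|\Delta\|_1\le CU$. Substituting into (S10) and (S11), and using $\mathcal E_n\ge0$, bounds the difference of the losses.

For $\hat\beta$, repeat the argument with $\beta_0$ and $\bar\beta$ replaced by $\beta^*$, $S$ by $\mathcal M$, and $g$ and $W(A)$ by zero. $\square$

The last lemma uses the nonuniform Berry–Esseen inequality of Bikelis (1966). If $\chi_i$ are independent and centered with $\sum_iE\chi_i^2=1$, then for an absolute constant $C$ and all real $z$,
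$$
\Big|P\Big(\sum_i\chi_i\le z\Big)-\Phi(z)\Big|\le\frac{C\sum_iE|\chi_i|^3}{(1+|z|)^3}. \tag{S12}
$$

**Lemma 3.** *Assume Conditions 1, 2 and 4, with $|\mathcal M|\le s$. Let $j\in I_{-m}$ and $1\le t,t'\le\sqrt{\log n}$.*

*(a) If $\beta_j^*=0$, then $P(|T_j|>t)\le Ce^{-t^2/2}/t$.*

*(b) If $\sqrt n|\beta_j^*|/\sigma_j\ge t+t'$, then $P(|T_j|\le t)\le Ce^{-t'^2/2}/t'$.*

*Proof.* Let $\Delta=\tilde\beta-\beta^*$. Apply Lemma 2 with sample size $n_0$. With probability at least $1-C/n_0$,
$$
\|\Delta\|_2^2+\lambda_n\|\Delta\|_1\le Cs\ell\log n/n=o\{(n\log n)^{-1/2}\}. \tag{S13}
$$
In particular $\|\Delta\|_2\le n^{-1/4}$. Condition on a first subsample for which (S13) holds.

Consider the weights $q_i^\circ=X_i^TJ(\tilde\beta)^{-1}e_j$. By Lemma 1(a), their sub-Gaussian norm is bounded in terms of $b$ and $K$ alone. Since $b''$ is Lipschitz, $\|J(\tilde\beta)-J(\beta^*)\|_{\rm op}\le C\|\Delta\|_2$. Hence
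$$
E(\omega q^\circ X)=e_j,\qquad E\{\omega(q^\circ)^2\}=\{J(\tilde\beta)^{-1}\}_{jj}\le\sigma_j^2+Cn^{-1/4}.
$$
By the inequalities of Bernstein and Chebyshev, the following hold with conditional probability at least $1-C/n$ when $C_0$ is large. The vector $q^\circ$ is feasible in (3), and
$$
\mathbb P_1\,\omega(q^\circ)^2\le\sigma_j^2+Cn^{-1/4},\qquad\mathbb P_1|X^T\Delta|^3\le C\|\Delta\|_2^3,\qquad\mathbb P_1X_j^2\le C.
$$
This event and the solution $q$ of (3) depend only on the first subsample and the covariates. Condition on the covariates as well, and assume that the event holds.

The $j$-th coordinate of the first constraint in (3) gives $1/2\le\mathbb P_1\,\omega qX_j\le C\hat\sigma_j$. Together with the feasibility of $q^\circ$, this gives
$$
c\le\hat\sigma_j\le\sigma_j(1+Cn^{-1/4}).
$$
Taylor's theorem, Hölder's inequality and the constraints in (3) give
$$
\tilde\beta_j+\mathbb P_1\,q\{Y-b'(X^T\tilde\beta)\}=\beta_j^*+\mathbb P_1\,q\varepsilon+B_j,\qquad|B_j|\le\lambda_n\|\Delta\|_1+C\|\Delta\|_2^2.
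$$
Let $\bar\sigma_j^2=\mathbb P_1\,b''(X^T\beta^*)q^2$. By Hölder's inequality again, $|\bar\sigma_j^2-\hat\sigma_j^2|\le K\,\mathbb P_1\,q^2|X^T\Delta|\le Cn^{-1/4}$.

The variable $U_j=\sqrt{n_1}\,\mathbb P_1\,q\varepsilon/\bar\sigma_j$ is conditionally a sum of independent centered terms with total variance one. Their third absolute moments sum to at most $Cn^{-1/2}\mathbb P_1|q|^3\le Cn^{-1/2}$. By (S13),
$$
T_j=\sqrt{n_1}\,\beta_j^*/\hat\sigma_j+\{1+O(n^{-1/4})\}U_j+o\{(\log n)^{-1/2}\},
$$
with deterministic bounds on the remainders. In case (b),
$$
\sqrt{n_1}\,|\beta_j^*|/\hat\sigma_j\ge(t+t')(1-C/\log n)\ge t+t'-C(\log n)^{-1/2}.
$$
Put $z=t$ in case (a) and $z=t'$ in case (b). In either case the event in question implies $|U_j|>z-C(\log n)^{-1/2}$. By (S12), its conditional probability is at most
$$
2\Phi\{-z+C(\log n)^{-1/2}\}+Cn^{-1/2}z^{-3}\le Ce^{-z^2/2}/z,
$$
because $1\le z\le\sqrt{\log n}$. The excluded events have probability at most $C\log n/n$, which is also at most $Ce^{-z^2/2}/z$. $\square$
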